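# A DATA-INDEPENDENT OPERATION COUNT FOR A SPARSE TRUST REGION STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for the trust region subproblem, convex or not, with a sparse Hessian and a sparse ellipsoidal norm in $n$ variables. Let $F$ be the cost of one Cholesky factorization for the joint sparsity pattern in any given ordering. In exact real arithmetic with square roots, and after a symbolic analysis of the pattern, the algorithm finds a feasible step whose value has relative error at most $\epsilon$ in $O(F\log^2 n\,(\log n+\log\log(1/\epsilon)))$ operations. This bound covers the hard case and does not depend on the numerical values of the data. It strengthens the finite termination theorem of Moré and Sorensen, and it extends to every sparsity pattern the doubly logarithmic dependence on $\epsilon$ known for dense problems. For square and cubic grids with nearest neighbor coupling, the cost is that of $O(\log n+\log\log(1/\epsilon))$ nested dissection factorizations.

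**Key words.** trust region, ellipsoidal constraint, sparse Cholesky factorization, arithmetic complexity

## 1. Introduction.

Each iteration of a trust region method calls for an approximate solution of

$$\psi^*=\min\{\psi(w):\|w\|_M\le\Delta\},\qquad \psi(w)=g^Tw+\tfrac12w^TBw. \tag{1.1}$$

Here $\Delta>0$, $g\in R^n$, $B$ is symmetric and may be indefinite, $M$ is symmetric positive definite, and $\|w\|_M^2=w^TMw$. A change of variables would give $M=I$, but it could destroy sparsity, so we retain $M$.

Fix an ordering of the variables and a symmetric pattern which contains the nonzeros of $B$ and $M$. If the Cholesky factor for this pattern has $c_j$ structural nonzeros in column $j$, diagonal included, then the cost of factoring $B+\lambda M$ is of order

$$F=\sum_{j=1}^n c_j^2 .$$

We ask how much more than $F$ it costs to solve (1.1).

For $M=I$, Moré and Sorensen [1983] proved that finitely many factorizations produce a step $s$ with

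$$\psi(s)-\psi^*\le\sigma_1(2-\sigma_1)\max\{|\psi^*|,\sigma_2\},\qquad \|s\|_M\le(1+\sigma_1)\Delta ,$$

for given $\sigma_1,\sigma_2\in(0,1)$. They did not bound the number of factorizations. Their convergence theory for Newton's method needs a purely relative error, that is, $\sigma_2=0$. Bisection, first on the exponent of $\lambda$ and then on its value, attains relative error $\epsilon$ with on the order of $\log\log\kappa+\log(1/\epsilon)$ factorizations, where $\kappa=(\Delta\|g\|_2+\Delta^2\|B\|_F)/|\psi^*|$. The ratio $\kappa$ is unbounded, and it typically tends to infinity as a trust region method converges.

The closest complexity results are those of Ye [1992], [1994]. Building on Renegar [1987], he combined geometric bisection with Newton's method and obtained a doubly logarithmic dependence on the tolerance, at the $n^3$ cost of dense linear algebra. Among methods which exploit sparsity, that of Gould, Robinson, and Thorne [2010] converges superlinearly even in the hard case, but this is an asymptotic statement. Al Daas and Gould [2025] use one factorization followed by an iteration whose linear rate depends on the spectrum. The matrix-free bounds of Hazan and Koren [2016] and Carmon and Duchi [2018], when expressed in terms of relative error, grow like $(\kappa/\epsilon)^{1/2}$ in the worst case.

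We show that a step with

$$\|s\|_M\le\Delta,\qquad \psi(s)-\psi^*\le\epsilon|\psi^*| \tag{1.2}$$

can be computed, for all data and every ordering, in

$$O\big(F\log^2n\,(\log n+\log\log(1/\epsilon))\big) \tag{1.3}$$

operations, with an absolute implied constant. For general patterns we know of no earlier bound within a power of $\log n$ of $F$ that is independent of the data, even for fixed $\epsilon$. Nor do we know of one that is doubly logarithmic in $\epsilon$ without an assumption on eigenvalue gaps.

An *operation* is an exact addition, subtraction, multiplication, division, square root, or comparison of real numbers. Symbolic work which depends only on the pattern is not counted. Throughout, $n\ge2$, $0<\epsilon\le1/4$, and logarithms are to base 2.

Section 2 collects the facts about (1.1) and sparse elimination that we need. Section 3 develops the algorithm and proves (1.3). Section 4 applies it to Newton's method, and Section 5 gives sharper counts for grids and a lower bound. A combinatorial lemma is proved in the appendix.

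## 2. Structure of the sparse problem.

After replacing $M$ by $M/\Delta^2$ we may take $\Delta=1$. In this section and the next, $\|\cdot\|$ means $\|\cdot\|_M$ and $\theta=-2\psi^*$. For symmetric $K$ and positive definite $N$ put

$$\nu(K,N)=\min\{\lambda\ge0:K+\lambda N\succeq0\}.$$

If $B+\lambda M\succ0$ we write $p_\lambda=-(B+\lambda M)^{-1}g$. The first lemma is a form of the estimate on which Moré and Sorensen base their stopping tests.

LEMMA (2.1). *If $\lambda\ge0$ and $B+\lambda M\succ0$, then for every $z$,*

$$2\big(\psi(p_\lambda+z)-\psi^*\big)\le\lambda\big(1-\|p_\lambda+z\|^2\big)+z^T(B+\lambda M)z .$$

*Proof.* The right side equals $2\psi(p_\lambda+z)+D$, where $D=p_\lambda^T(B+\lambda M)p_\lambda+\lambda$. It is nonnegative whenever $p_\lambda+z$ is feasible, and so $D\ge-2\psi^*$. ■

Next we relate the size of $\psi^*$ to an eigenvalue of a bordered matrix, of the kind used by Rendl and Wolkowicz [1997]. Let

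$$H=\begin{bmatrix}B&g\\ g^T&0\end{bmatrix},\qquad \hat M=\begin{bmatrix}M&0\\0&1\end{bmatrix},\qquad \nu^*=\nu(H,\hat M).$$

LEMMA (2.2). *We have $\nu(B,M)\le\nu^*\le\theta\le2\nu^*$. If $\lambda>\theta$ then $\|p_\lambda\|<1$.*

*Proof.* The first inequality follows by passing to a principal submatrix. For the second, let $\|w\|^2+\tau^2=1$, and choose the sign of $(w,\tau)$ so that $g^Tw\le0$. Then $w^TBw+2\tau g^Tw\ge2\psi(w)\ge-\theta$. For the third, evaluate $H+\nu^*\hat M$ at $(w,1)$ with $\|w\|\le1$ to get $2\psi(w)\ge-2\nu^*$.

Finally, suppose that $\lambda>\theta$ and $\|p_\lambda\|\ge1$. Then $w=p_\lambda/\|p_\lambda\|$ is feasible and

$$2\psi(w)=(1-2\|p_\lambda\|)\,w^T(B+\lambda M)w-\lambda<-\theta,$$

which is impossible. ■

Sparsity is described by a rooted tree whose nodes $v$ own nonempty disjoint sets $J_v$ with union $\{1,\dots,n\}$. Let $I_v$ be the set of indices owned by $v$ and its descendants. Let $\partial v$ be the set of indices outside $I_v$ that are adjacent in the pattern to an index of $I_v$. We call the tree a *dissection tree* if, for each $v$, every index of $\partial v$ is owned by an ancestor of $v$. The nodes have depths $0,\dots,d-1$. Put

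$$f_v=|J_v|+|\partial v|,\qquad \Phi=\sum_v|J_v|f_v^2,\qquad W=\sum_vf_v^3 .$$

Let $\Phi_v$ be the part of $\Phi$ contributed by $v$ and its descendants, and let $\Phi'=\sum_v\Phi_v$. Then $n\le\Phi\le W$, $d\le n$, and $\Phi'\le d\Phi$.

LEMMA (2.3). *For every pattern and ordering one can construct a dissection tree with $\Phi=O(F)$ and $d=O(\log^2n)$.*

The proof is in the appendix. From now on a dissection tree is fixed. When we work with $H$, we add the index $n+1$ to the root and to every other $\partial v$. This changes $\Phi$ and $W$ by a factor of at most 8.

Call a position $(i,j)$ *filled* if $i,j\in J_c\cup\partial c$ for some node $c$. If moreover $i\in J_v$, then $v$ is $c$ or an ancestor of $c$, and hence $j\in I_v\cup\partial v$. Therefore, once the descendants of $v$ have been eliminated, the filled positions in the rows $J_v$ lie in the columns $J_v\cup\partial v$. Symmetric elimination with children before parents thus touches only filled positions and costs $O(\Phi)$ operations.

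The same elimination decides whether a matrix is positive semidefinite. A zero pivot with a zero row is skipped. A negative pivot, or a zero pivot with a nonzero row, gives a vector with at most two nonzeros on which the current Schur complement is negative. Back substitution extends it to a direction of negative curvature for the whole matrix. We call this $O(\Phi)$ computation a *test*. In particular, one test decides whether a given $\lambda\ge0$ satisfies $\lambda\ge\nu^*$.

## 3. The algorithm.

There are two tasks. The first is to find $\nu^*$ within a factor of 2, although no range for it is known in advance. The second is to compute $\nu(B,M)$ and the multiplier accurately, although the eigenvalues may cluster on many scales.

For the first task an error factor of $2^{n^{O(1)}}$ is acceptable, because geometric bisection removes it in $O(\log n)$ tests. We can therefore use a very crude substitute for an eigenvalue decomposition. It is a variant of the complete pivoting of Bunch and Parlett [1971]. Gould and Nocedal [1998] also replace the norm by one derived from such a factorization.

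LEMMA (3.1). *Given a symmetric matrix $A$ of order $k$, one can compute in $O(k^3)$ operations a matrix $X$ such that $X^TAX$ is diagonal and $\|X\|_2,\|X^{-1}\|_2\le(3k)^k$.*

*Proof.* Let $\alpha$ be the largest modulus of an entry, and assume $\alpha>0$. If it is not attained on the diagonal, apply the plane rotation that diagonalizes a $2\times2$ principal submatrix in which it is attained. In either case some diagonal entry now has modulus at least $\alpha$, while the other entries in its row have modulus at most $\sqrt2\,\alpha$. Eliminate with this pivot. The elimination matrix and its inverse have norm at most $1+\sqrt{2k}\le3k$. Repeat on the Schur complement. ■

We work up the tree with two quadratic forms $K$ and $N\succ0$ and a number $\beta$, starting from $H$, $\hat M$, and $0$. The quantity

$$\omega=\max\{\beta,\nu(K,N)\}$$

will stay within a controlled factor of $\nu^*$. Let $y$ be the vector of original variables not yet processed. Every other variable $\xi$ contributes

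$$a\xi^2+2\xi\,c^Ty\ \text{ to }K\qquad\text{and}\qquad \xi^2\ \text{ to }N,$$

with its own $a\ge0$ and $c$. We call $\xi$ *undecided* if $a>0$ and *null* if $a=0$. For $\lambda>0$, minimizing $K+\lambda N$ over a null variable produces the term $-(c^Ty)^2/\lambda$. Hence $\nu(K,N)$ depends on the null variables only through the matrix $Z=\sum cc^T$, and only $Z$ is stored. Initially $Z=0$.

An undecided variable can be disposed of as soon as we know whether $a\ge\nu^*$. We settle many such comparisons with one test, as in the parametric search of Megiddo [1983] and Cole [1987]. The treatment of large $a$ is the static condensation of Guyan [1965], and its use on a tree is related to the multilevel substructuring of Bennighof and Lehoucq [2004].

ALGORITHM (3.2). *Let $\Theta\ge0$ be given. For $h=d-1,\dots,0$ do the following, completing each step at all nodes $v$ of depth $h$ before starting the next.*

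1. Eliminate the indices $J_v$ from $Z$. This splits off at most $|J_v|$ terms $cc^T$ and leaves a positive semidefinite $Z$ that vanishes in the rows $J_v$. Let $x$ consist of the variables $J_v$, one null variable for each term split off, and the undecided variables left at the children of $v$.
2. Factor $N_{xx}=R^TR$. Substitute $R^{-1}x-N_{xx}^{-1}N_{xy}y$ for $x$ in both forms, so that $x$ enters $N$ only through $x^Tx$.
3. Apply Lemma (3.1) to $K_{xx}$, and substitute $Xx$ for $x$ in $K$ but not in $N$. Now $K_{xx}=\operatorname{diag}(a_i)$.
4. For each $a_i<0$ set $\beta:=\max\{\beta,-a_i\}$ and then $a_i:=0$. The variables with $a_i>0$ are the undecided variables at $v$.
5. Let $r_v$ be the number of unmarked undecided variables at $v$. While $\sum r_v^3>\Theta$, the sum being over depth $h$, repeat:
   - At each $v$ with $r_v>0$ find a median of their values $a$. Let $m$ be a weighted median of these medians, with weights $r_v^3$.
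   - Test whether $m\ge\nu^*$. If so, mark all undecided variables with $a\ge m$ as *large*. If not, mark all those with $a\le m$ as *small*.
6. Set $a:=0$ for the small variables, and absorb all null variables of $x$ into $Z$.
7. Remove each large variable by substituting $\xi=-c^Ty/a$ in both forms.

LEMMA (3.3). *If $\nu^*>0$, a number $\hat\nu$ with $\hat\nu\le\nu^*\le2\hat\nu$ can be computed in $O(\Phi\,d\log n)$ operations. If each node has at most two children, it can also be computed in $O(W(d+\log n))$ operations.*

*Proof.* We first bound the cost of Algorithm (3.2). Two properties hold at the start of each pass:

- the entries of $K$, $N$, and $Z$ between original variables lie in filled positions;
- the vector $c$ of an undecided variable at a node $v'$ is supported on $\partial v'$.

Given these properties, the variables $x$ at $v$ are coupled only to each other and to $\partial v$. All changes then occur in the rows and columns of $x$ and $\partial v$, so the properties persist, and different nodes of the same depth remain uncoupled. If $x$ has $k_v$ components, the work at $v$ outside step 5 is $O(k_v(k_v+f_v)^2)$. By induction $k_v\le2|I_v|$, so $\sum k_v\le2(n+1)$ at each depth.

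A round of step 5 costs one test and $O(n)$ operations for selection (Blum, Floyd, Pratt, Rivest, and Tarjan [1973]). Whatever the outcome, nodes which carry at least half of the weight have $r_v$ at least halved. Thus $\sum r_v^3$ is multiplied by at most $\frac12+\frac1{16}$.

With $\Theta=0$ there are $O(\log n)$ rounds in each pass, and $k_v\le2|J_v|$. The total is $O(\Phi\,d\log n)$. For a binary tree take $\Theta=W$. Then $k_v\le2f_v+r_{v'}+r_{v''}$, where $v',v''$ are the children, and so $\sum k_v^3=O(W)$ at each depth. A pass has $O(1)$ rounds and costs $O(W)$.

We now follow the ratio $\Gamma=\max\{\omega/\nu^*,\nu^*/\omega\}$, which is initially 1, through one pass. Steps 1 and 2 do not change $\omega$. Step 3 amounts to a change of variables in both forms, followed by the replacement of the diagonal blocks $X^TX$ of $N$ by identity matrices. It multiplies $\Gamma$ by at most $G=(6n+6)^{4n+4}$.

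In step 4 each $-a_i$ is at most $\nu(K,N)$, and the new form $K_+$ satisfies $K\preceq K_+\preceq K+\beta_+N$. Hence $\omega_+\le\omega\le2\omega_+$. In step 6 we have $K_+\preceq K\preceq K_++\nu^*N$, and so $\omega\le\omega_+\le\omega+\nu^*$.

For step 7, let $K_0,N_0$ be the forms without the terms that contain large variables. With sums over the large variables,

$$K_+=K_0-\sum\frac{cc^T}{a},\qquad N_+=N_0+\sum\frac{cc^T}{a^2}.$$

These are restrictions of $K$ and $N$ to a subspace, so $\omega_+\le\omega$. Put $\phi(\lambda)=\lambda\nu^*/(\lambda+\nu^*)$. Since $a\ge\nu^*$, eliminating the large variables from $K+\lambda N$ with $\lambda>0$ leaves the Schur complement

$$K_++\lambda N_0+\sum\frac{\lambda a}{\lambda+a}\,\frac{cc^T}{a^2}\ \succeq\ K_++\phi(\lambda)N_+ .$$

If $\lambda<\nu(K,N)$ the left side is not semidefinite, and therefore neither is the right. Thus $\nu(K_+,N_+)\ge\phi(\nu(K,N))$. Since $\beta\ge\phi(\beta)$, we get $\omega_+\ge\phi(\omega)$, that is, $\nu^*/\omega_+\le1+\nu^*/\omega$.

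One pass therefore replaces $\Gamma$ by at most $2G\Gamma+2\le4G\Gamma$. After the last pass no original variable remains, so $K\succeq0$ and $\omega=\beta$. Hence $\beta$ is within a factor $(4G)^d$ of $\nu^*$. Test the numbers $\beta\,2^{\pm2^j}$, $j=0,1,\dots$, until $\nu^*$ is bracketed, and then bisect geometrically. This gives $\hat\nu$ after $O(\log\log(4G)^d)=O(\log n)$ tests. ■

We turn to the second task. A continuously differentiable function $S$ from $(u,\infty)$ to the symmetric matrices of order $k$ is called *admissible* if $S'\succ0$ and

$$\Big(\frac{x-u}{y-u}\Big)^3S'(x)\preceq S'(y)\preceq S'(x),\qquad u<x\le y .$$

Its *root* is $t=\inf\{x>u:S(x)\succ0\}$. For $x>u$ we have $S(x)\succ0$ exactly when $x>t$. If $u<t<\infty$, then $S(t)$ is positive semidefinite and singular.

LEMMA (3.4). *Let $u\ge0$.*

(i) *Let $K$ and $N\succ0$ be symmetric and partitioned conformally, with $K_{11}+uN_{11}$ positive definite or empty. The Schur complement $S(x)$ of the first block in $K+xN$ is admissible, and its root is $\max\{u,\nu(K,N)\}$.*

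(ii) *If $B+uM\succ0$ and $g\ne0$, then $1-\|p_x\|^2$ is admissible, and $\|p_y\|\ge\frac{x-u}{y-u}\|p_x\|$ for $u<x\le y$.*

*Proof.* The form $S(x)$ is obtained by minimizing over the first block of variables. It is unchanged if these variables undergo a nonsingular transformation and a shift by a linear function of the others. We may thus assume that $N_{11}=I$, $N_{12}=0$, and $K_{11}=\operatorname{diag}(a_i)$ with $a_i+u>0$. Then

$$S'(x)=N_{22}+\sum_i\frac{c_ic_i^T}{(a_i+x)^2},$$

where the $c_i$ are the columns of $K_{21}$. Similarly, simultaneous diagonalization of $B$ and $M$ gives $\|p_x\|^2=\sum\gamma_i^2/(a_i+x)^2$ with $a_i+u>0$. All the required inequalities follow from

$$\frac{x-u}{y-u}\le\frac{a_i+x}{a_i+y}\le1.$$

The root in (i) is as stated because, for $x>u$, $S(x)\succ0$ if and only if $K+xN\succ0$. ■

For $k=1$ the next result is essentially the hybrid method of Ye [1994]. For $k>1$ we use the method of successive linear problems of Ruhe [1973]. The point is that the eigenvalues of $S(t)$ need not be separated.

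LEMMA (3.5). *Let $S$ be admissible of order $k$ with root $t$. Given $u$, $R\ge t-u$, and $0<\delta\le R$, put $\Lambda=\log\log(4kR/\delta)$. A number in $(t,t+\delta]$ can be computed with $O(\Lambda)$ evaluations of $S$ and $S'$ and $O(k^3\Lambda)$ further operations.*

*Proof.* If $S(u+\delta)\succ0$, return $u+\delta$. Otherwise $\delta\le t-u\le R$, and $O(\Lambda)$ steps of geometric bisection give $r$ with $r\le t-u\le(1+\eta_0)r$, where $\eta_0=1/36$. Set $x_0=u+r$ and $\eta_{j+1}=\eta_j^{3/2}$. We construct iterates with

$$x_0\le x_j\le t\le x_j+\eta_jr, \tag{3.6}$$

and return $x_j+\delta$ as soon as $\eta_jr<\delta$. This takes $O(\Lambda)$ iterations.

Write $x=x_j$, $\eta=\eta_j$, and $e=(t-x)/r\le\eta$. Admissibility gives

$$(1-3\eta)S'(x)\preceq S'(y)\preceq S'(x),\qquad x\le y\le t. \tag{3.7}$$

Factor $rS'(x)=C^TC$. Let $\alpha_1\le\dots\le\alpha_k$ be the eigenvalues of $T=C^{-T}S(x)C^{-1}$, and let $0=\sigma_1\le\dots\le\sigma_k$ be those of $C^{-T}S(t)C^{-1}$. Integrating (3.7) shows that

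$$\sigma_i-e\le\alpha_i\le\sigma_i-e+3\eta^2,\qquad -\eta\le\alpha_1\le0. \tag{3.8}$$

Suppose we have a number $\rho$ with

$$\alpha_1\le\rho\le\alpha_1+\tfrac12\eta^{3/2}. \tag{3.9}$$

Set $x_{j+1}=x-r\min\{\rho,0\}$. Then $x\le x_{j+1}\le t$ and

$$(t-x_{j+1})/r\le e+\rho\le3\eta^2+\tfrac12\eta^{3/2}\le\eta^{3/2},$$

so (3.6) is preserved. For $k=1$ we take $\rho=T$, and the lemma is proved in this case.

For $k>1$ we first try

$$\rho=\operatorname{tr}(TY^{-2})/\operatorname{tr}(Y^{-2}),\qquad Y=T+2\eta I\succ0 .$$

This is a weighted mean of the $\alpha_i$, so (3.9) holds if and only if $T-(\rho-\frac12\eta^{3/2})I\succeq0$. Forming and checking $\rho$ costs $O(k^3)$ operations.

If the check fails, reduce $T$ orthogonally to tridiagonal form, with leading submatrices $T_i$. Put $\delta'=\eta^{3/2}/(2k)$ and $u_0=0$. For $i=1,\dots,k$, obtain $u_i$ by applying the scalar case, with range $\eta$ and tolerance $\delta'$, to the last pivot of $T_i+\lambda I$ as a function of $\lambda>u_{i-1}$. Lemma (3.4) and induction give $\nu(T_i,I)<u_i\le-\alpha_1+i\delta'$. Thus $\rho=k\delta'-u_k$ satisfies (3.9). A pivot and its derivative cost $O(k)$ operations, and $\eta\ge\delta/R$. A failure therefore costs $O(k^2\Lambda)$ operations beyond the $O(k^3)$ allowed for each iteration.

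It remains to show that there are only $O(k)$ failures. Only $O(k)$ iterations have $\eta>(16k)^{-4}$, so assume $\eta\le(16k)^{-4}$. Suppose that no $\sigma_i$ lies in $[\eta^2,\eta^{1/4}]$. With $y_i=\alpha_i+2\eta$,

$$\rho-\alpha_1=\sum_i(y_i-y_1)y_i^{-2}\Big/\sum_iy_i^{-2}.$$

By (3.8), the terms with $\sigma_i<\eta^2$ contribute at most $4\eta^2$ in all. Each other term has $y_i\ge\eta^{1/4}$ and contributes at most $y_1^2/y_i\le4\eta^{7/4}$. Hence $\rho-\alpha_1\le8k\eta^{7/4}\le\frac12\eta^{3/2}$, and the check succeeds.

Now let $\tau_1\le\dots\le\tau_k$ be the eigenvalues of $S(t)$ relative to $rS'(t)$. They do not depend on $j$. Since $S(t)\succeq0$, (3.7) and the minimax principle give $\sigma_i\le\tau_i\le2\sigma_i$. A failure thus requires $\eta_j^2\le\tau_i\le\eta_j^{1/8}$ for some $i$. Because $(3/2)^7>16$, a given $\tau_i$ satisfies this for at most seven values of $j$. ■

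LEMMA (3.10). *If $\nu(B,M)\le2$ and $0<\delta\le1/4$, a number $u$ with $\nu(B,M)<u\le\nu(B,M)+\delta$ can be computed in $O(\Phi\log n+\Phi'\log\log(1/\delta))$ operations.*

*Proof.* If $\delta>1/n$, ordinary bisection needs $O(\log n)$ tests. Assume $\delta\le1/n$, and let $B_v,M_v$ be the principal submatrices on $I_v$. Working upward, we compute numbers $u_v>\nu(B_v,M_v)$.

At a node $v$, let $u$ be the largest value found at its children, or 0 at a leaf. The submatrix of $B+uM$ on $I_v\setminus J_v$ is block diagonal with one block for each child, so it is positive definite. By Lemma (3.4), the Schur complement of $B_v+xM_v$ on $J_v$ is admissible with root $\max\{u,\nu(B_v,M_v)\}$. Let $u_v$ be given by Lemma (3.5) with range 2 and tolerance $\delta/d$. Each level adds at most $\delta/d$ to the excess over $\nu(B,M)$, so the value at the root is as required.

The Schur complement is evaluated by elimination in $O(\Phi_v)$ operations. Differentiating each operation gives its derivative at a cost of the same order. Since $|J_v|^3\le\Phi_v$ and $|J_v|,d\le1/\delta$, the work at $v$ is $O(\Phi_v\log\log(1/\delta))$. ■

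The pieces combine as follows.

ALGORITHM (3.11). *Let $\Delta=1$ and $\delta=\epsilon/10$.*

1. If $H\succeq0$, return $s=0$.
2. Compute $\hat\nu$ by Lemma (3.3), and divide $B$ and $g$ by $\hat\nu$.
3. Compute $u$ by Lemma (3.10), and set $\lambda:=u+\delta$.
4. If $\|p_\lambda\|>1$, replace $\lambda$ by the result of Lemma (3.5) for $1-\|p_x\|^2$ on $(u,\infty)$, with range 4 and tolerance $\delta^2$, and return $s=p_\lambda$.
5. If $u\le2\delta$, return $s=p_\lambda$.
6. Test $B+(u-2\delta)M$ to obtain a direction of negative curvature $z$ with $\|z\|=1$. Return $s=p_\lambda+\tau z$, where $\tau$ is a solution of $\|p_\lambda+\tau z\|=1$ of least modulus.

THEOREM (3.12). *For every symmetric $B$, positive definite $M$, vector $g$, radius $\Delta>0$, and $0<\epsilon\le1/4$, Algorithm (3.11) returns, in exact arithmetic, a step which satisfies (1.2).*

(i) *With the tree of Lemma (2.3), the number of operations is $O(F\log^2n\,(\log n+\log\log(1/\epsilon)))$.*

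(ii) *With a dissection tree in which each node has at most two children, the number of operations is $O(W(d+\log n)+\Phi'\log\log(1/\epsilon))$.*

*The implied constants are absolute.*

*Proof.* If $H\succeq0$ then $\psi^*=0$ by Lemma (2.2), and $s=0$ is optimal. Otherwise step 2, which does not affect (1.2), makes $1\le\theta\le4$ and $\nu(B,M)\le2$. It then suffices to show that $s$ is feasible and that $E=2(\psi(s)-\psi^*)\le10\delta$.

If the algorithm returns in step 4, the root $t$ satisfies $\|p_t\|=1$ and $u+\delta<t\le4$ by Lemma (2.2). The new $\lambda$ lies in $(t,t+\delta^2]$, so Lemma (3.4) gives

$$1>\|p_\lambda\|\ge\frac{t-u}{\lambda-u}\ge1-\delta .$$

By Lemma (2.1), $E\le2\delta\lambda\le10\delta$.

In step 5 the step is feasible and $E\le\lambda\le3\delta$.

In step 6 we have $0<u-2\delta<\nu(B,M)$, so the test does produce $z$, and $z^T(B+\lambda M)z\le3\delta$. The two solutions $\tau$ have product $\|p_\lambda\|^2-1\in[-1,0]$. They are therefore real, and the one chosen has $|\tau|\le1$. Lemma (2.1) gives $E\le3\delta$.

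The function in step 4 and its derivative cost $O(\Phi)$ operations, so this step costs $O(\Phi\log\log(1/\epsilon))$. Adding the costs in Lemmas (3.3) and (3.10) gives (ii). For an arbitrary tree it gives $O(\Phi d(\log n+\log\log(1/\epsilon)))$, and (i) follows from Lemma (2.3). ■

## 4. Application to Newton's method.

Let $f:R^n\to R$ be twice continuously differentiable, with Hessians that lie in a fixed pattern. In this section $\|\cdot\|$ is the Euclidean norm. At the iterate $x_k$, let $\psi_k$ be the model with $g=\nabla f(x_k)$ and $B=\nabla^2f(x_k)$. Compute $s_k$ by Algorithm (3.11) with radius $\Delta_k$ and $\epsilon=1/4$. Stop if $\psi_k(s_k)=0$, and otherwise put

$$\rho_k=\big(f(x_k+s_k)-f(x_k)\big)/\psi_k(s_k).$$

We use the updating rules of Moré and Sorensen, with constants $0<\mu_1<\mu_2<1$ and $0<\gamma_1<\gamma_2<1<\gamma_3$, and we count rejected steps as iterations.

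- If $\rho_k\le\mu_1$, then $x_{k+1}=x_k$ and $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$.
- If $\mu_1<\rho_k\le\mu_2$, then $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}\in[\gamma_2\Delta_k,\Delta_k]$.
- If $\rho_k>\mu_2$, then $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}\in[\Delta_k,\gamma_3\Delta_k]$.

Their Theorem (4.7) applies to feasible steps that attain a fixed fraction of the optimal model decrease. It states that if $\{x:f(x)\le f(x_0)\}$ is compact, then the method stops at, or has as a limit point, a point with zero gradient and positive semidefinite Hessian. By Theorem (3.12), this conclusion is obtained with $O(F\log^3n)$ operations for each step, uniformly along the iteration.

A standard counting argument then bounds the total work. No bound on the gradient or the Hessian is needed.

THEOREM (4.1). *Suppose that $f$ is bounded below and that $\nabla^2f$ has Lipschitz constant $L>0$ on $R^n$. Let $0<r\le\Delta_0$. There is an index*

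$$k=O\Big(1+\frac{f(x_0)-\inf f}{Lr^3}+\log\frac{\Delta_0}{r}\Big)$$

*for which $y=x_k-(\nabla^2f(x_k)+3LrI)^{-1}\nabla f(x_k)$ is defined and satisfies*

$$\|\nabla f(y)\|\le4Lr^2,\qquad \nabla^2f(y)\succeq-3LrI .$$

*The implied constant depends only on the $\mu_i$ and $\gamma_i$. Apart from evaluations of $f$ and its derivatives, each iteration costs $O(F\log^3n)$ operations.*

*Proof.* Let $m_k(\Delta)$ be the optimal decrease of $\psi_k$ for radius $\Delta$. It is nondecreasing in $\Delta$. A minimizer $w$ has $g^Tw\le0$, so $\psi_k(tw)\le t^2\psi_k(w)$ for $0\le t\le1$. Hence $m_k(\Delta)/\Delta^2$ is nonincreasing.

Suppose that $m_k(r)>Lr^3$ for all $k<K$. For these $k$,

$$-\psi_k(s_k)\ge\tfrac34Lr\min\{\Delta_k,r\}^2 .$$

The error of the model is at most $L\Delta_k^3/6$, so $\rho_k>\mu_2$ whenever $\Delta_k\le(1-\mu_2)r$. It follows that $\Delta_k\ge cr$ for $k\le K$, where $c=\gamma_1(1-\mu_2)$. Each accepted step lowers $f$ by at least $\frac34\mu_1c^2Lr^3$, which bounds the number $A$ of such steps. The inequality $cr\le\Delta_0\gamma_3^A\gamma_2^{K-A}$ then bounds $K$ as stated.

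Now let $m_k(r)\le Lr^3$. Lemma (2.2) with $M=I/r^2$ gives $B\succeq-2LrI$ and $\|p\|<r$ for $p=y-x_k$. Therefore $\nabla^2f(y)\succeq-3LrI$ and $\|\nabla f(y)\|\le\|g+Bp\|+\frac12Lr^2\le4Lr^2$. ■

For a gradient tolerance $\tau=4Lr^2$ the number of iterations is of order $\tau^{-3/2}$. This order is known for cubic regularization (Nesterov and Polyak [2006]) and for modified trust region methods (for example, Hamad and Hinder [2024]). What Theorem (3.12) adds is that the sparse linear algebra brings in no further factor depending on $\tau$ or on conditioning. The guarantee is for $y$ rather than $x_k$, so it is consistent with the slow examples of Cartis, Gould, and Toint [2010].

## 5. Operation counts.

Suppose that a binary dissection tree has $f_v=O((n/2^h)^\alpha)$ at depth $h$, for a fixed $\alpha>1/3$. Then $d=O(\log n)$, and both $W$ and $\Phi'$ are at most a constant multiple of

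$$\sum_{h\ge0}(h+1)\,2^h(n/2^h)^{3\alpha}=O(n^{3\alpha}).$$

Nested dissection (George [1973]) gives such a tree for square and cubic grids with nearest neighbor coupling, with $\alpha=1/2$ and $\alpha=2/3$. Table 1 lists the resulting bounds.

TABLE 1. *Orders of the operation counts, with $\Lambda=\log\log(1/\epsilon)$.*

| Pattern | One factorization | Step satisfying (1.2) |
|---|---|---|
| any pattern and ordering | $F$ | $F\log^2n\,(\log n+\Lambda)$ |
| square grid | $n^{3/2}$ | $n^{3/2}(\log n+\Lambda)$ |
| cubic grid | $n^2$ | $n^2(\log n+\Lambda)$ |

The dependence on $\epsilon$ cannot be improved in the following sense. Renegar [1987] has a bound of the same kind for polynomial zeros.

THEOREM (5.1). *Consider an algorithm which uses the operations of Section 1 and finitely many rational constants, and which receives the tolerance $\epsilon=2^{-p}$ as the integer $p$. There is a fixed problem with $n=3$ on which it needs at least $(\frac12-o(1))\log p$ operations to satisfy (1.2).*

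*Proof.* Take $M=I$, $\Delta=1$, $g=0$, and

$$B=\begin{bmatrix}0&1&0\\1&0&1\\0&1&1\end{bmatrix}.$$

Then $2\psi^*$ is the negative zero of the irreducible cubic $P(x)=x^3-x^2-2x+1$. If $s$ is computed in $T$ operations, its components lie in a number field whose degree divides $2^T$. Hence $b=P(2\psi(s))\ne0$, while (1.2) gives $|b|=O(2^{-p})$.

The absolute logarithmic height $h$ has the following properties (Bombieri and Gubler [2006, §1.5]). A sum, difference, product, or quotient of $x$ and $y$ has height at most $h(x)+h(y)+\ln2$. Also $h(\sqrt x)=h(x)/2$, and $\ln|x|\ge-\deg(x)\,h(x)$ for $x\ne0$. The first two give $h(b)=O(2^T\log p)$, and the third gives $p=O(4^T\log p)$. ■

Algorithm (3.11) fits this model, since $O(\log p)$ squarings of $1/2$ produce a tolerance between $2^{-2p}$ and $2^{-p}$.

## 6. Concluding remarks.

In exact arithmetic, a trust region step of fixed relative accuracy costs at most a power of $\log n$ times as much as a sparse Cholesky factorization, whatever the scaling of the data and however close the problem is to the hard case.

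This is a worst-case result about arithmetic operations. We have not implemented the algorithm, and we make no claim about rounding errors or the length of intermediate numbers. For data in a fixed floating point format $\log\log\kappa$ is usually small, and simpler methods are likely to be faster. We do not know whether the powers of $\log n$ in Theorem (3.12) can be removed.

## Appendix.

Here we prove Lemma (2.3). The idea of rebalancing an elimination order with only a constant factor of extra work is due to Bornstein, Maggs, Miller, and Ravi [1997]. We give a direct construction in the form needed above, using the heavy paths of Sleator and Tarjan [1983].

Enlarge the pattern so that $n$ is adjacent to every index. This multiplies $F$ by at most 4, and a dissection tree for the larger pattern serves for the original one. Let $X_j$ be the structure of column $j$ of the lower triangular Cholesky factor, so that $|X_j|=c_j$. In the elimination tree the parent of $j<n$ is $\pi(j)=\min(X_j\setminus\{j\})$. We use two standard facts (Liu [1990]): $X_j\setminus\{j\}\subset X_{\pi(j)}$, and $X_j$ contains every neighbor $i>j$ of $j$. It follows that all outside neighbors of the subtree $E(j)$ rooted at $j$ lie in $X_j\setminus\{j\}$.

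Join each vertex other than a leaf to a child with a largest subtree. This partitions the elimination tree into paths, and a route from the root to a leaf meets at most $1+\log n$ of them. For one such path $j_1<\dots<j_m$ put

$$Y_0=\emptyset,\qquad Y_t=X_{j_t}\quad(1\le t\le m),\qquad Y_{m+1}=Y_m\setminus\{j_m\}.$$

Each index of these sets occurs at an interval of consecutive positions. The interval of $j_t$ ends at $t$, and that of any other index ends at $m+1$. Give position $t$ the *class* $\chi(t)=\lfloor\log|Y_t|\rfloor$ for $1\le t\le m$, and set $\chi(0)=0$ and $\chi(m+1)=\chi(m)$.

We arrange the positions $1,\dots,m$ in a binary search tree by splitting open segments $(a,b)$, starting with $(0,m+1)$. A segment is *regular* if $\chi(t)\ge\max\{\chi(a),\chi(b)\}$ for $a<t<b$.

An irregular segment $(0,b)$ is split at the last position $e$ with $\chi(e)<\chi(b)$. Then $(e,b)$ is regular, and the right endpoint of $(0,e)$ has a smaller class than before. This happens at most $\log n$ times.

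A regular segment is split at a position of least class, which leaves regular segments. These splits are made in pairs. If the least class is $\chi_0$, split at the last position of class $\chi_0$ not beyond the midpoint, and then at the first one beyond it, omitting a split if its position does not exist. Each resulting segment has at most half the original length or contains no position of class $\chi_0$. The search tree therefore has depth $O(\log n)$.

If $e$ splits $(a,b)$, let the node $e$ own

$$J_e=Y_e\setminus(Y_a\cup Y_b).$$

These are the indices whose intervals contain $e$ and lie in $(a,b)$. Hence the sets $J_e$ partition the path, and $J_e\subset\{j_t:e\le t<b\}$. For each child $j$ of $j_t$ off the path, construct the tree for $E(j)$ in the same way and attach it below the node $t$. The complete tree has depth $O(\log^2n)$.

The set $I_e$ consists of the path vertices whose intervals lie in $(a,b)$ and of the subtrees attached at positions in $(a,b)$. Note that $Y_t\subset I_e\cup Y_a\cup Y_b$ for $a<t<b$. The outside neighbors of a subtree attached at $t$ lie in $Y_t$. A neighbor of a path vertex $j_s\in I_e$ either lies with $j_s$ in some $Y_t$, or lies in a subtree attached at some $t$ with $j_s\in Y_t$. In both cases $a<t<b$. Thus

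$$\partial e\subset Y_a\cup Y_b,\qquad f_e\le|Y_a|+|Y_e|+|Y_b|. \tag{A.1}$$

Each of $a$ and $b$ is an ancestor of $e$ or is one of $0,m+1$. Moreover, $Y_{m+1}$ is empty for the top path, and otherwise it is contained in the set $Y_t$ of the node to which the path is attached. Induction from the root shows that every index of $Y_e$ is owned by $e$ or by an ancestor of $e$. With (A.1), this proves that every index of $\partial e$ is owned by an ancestor.

To bound the work, let $j_t\in J_e$. If $(a,b)$ is regular, or if $t>e$, then the classes of $a$, $e$, and $b$ are at most $\chi(t)$, and (A.1) gives $f_e\le6c_{j_t}$. In the remaining case $a=0$ and $t=e$, and then $f_e\le2c_{j_{b'}}$ with $b'=\min\{b,m\}$. Each $b'$ arises in this way at most once, because the classes of these endpoints strictly decrease. Summing over all paths gives

$$\sum_e|J_e|f_e^2\le40\sum_jc_j^2 .$$

Finally, delete every node that owns nothing and attach its children to its parent. The root is not deleted, since its segment is $(0,m+1)$ and so it owns its own path vertex. The sets $I_v$ and $\partial v$ of the remaining nodes do not change. ■
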